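\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Sharp thresholds for the spectral gap of edge-swapped sampling patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To test how the spectral gap affects tensor completion, Harris, L\'opez, Read and Zhu apply random edge swaps to a $d$-regular ring lattice and watch its second eigenvalue $\lambda$ fall to about $2\sqrt{d-1}$.
We determine how this happens for fixed $d$ and $n\to\infty$ vertices.
From the worst starting graph, $\lambda$ reaches $2\sqrt{d-1}+o(1)$ after $\frac{d}{4k_d}\,n\log n$ swaps, with a Gumbel law in a window of order $n$.
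Here $k_d=d/2+O(\sqrt d)$ is the least number of edges in a graph whose nonbacktracking spectral radius exceeds $\sqrt{d-1}$.
In particular, $\frac12 n\log n$ swaps suffice for every degree and every starting graph, the constant $\frac12$ is optimal, and the switch chain becomes almost Ramanujan at least $d/2$ times sooner than it mixes.
From the ring lattice, $\lambda$ stays at $d-o(1)$ for $o(n\log n)$ swaps and then descends a deterministic staircase.
The completion error does not wait for the gap: after $nd$ swaps, atomic norm minimization already satisfies the error bound of a Ramanujan sampling pattern, up to an absolute constant.
\end{abstract}

\section{Introduction}

When only a few entries of a tensor can be measured, it matters which ones they are.
One family of guarantees takes the observed entries from a $d$-regular graph $G$ on $n$ vertices and bounds the reconstruction error by $\lambda(G)$, the largest absolute value of a nontrivial adjacency eigenvalue.
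Matrices are observed on the edges of $G$ \cite{HSS}, and order $t$ tensors on its walks of length $t-1$ \cite{HZ,HLRZ}. See \cite{LMSZ} for a more recent designed pattern.

Testing such a bound requires graphs with the same $n$ and $d$ but different $\lambda$.
Harris, L\'opez, Read and Zhu \cite{HLRZ} make them by running the switch Markov chain from a ring lattice and stopping it early.
They observe that $\lambda$ drops from nearly $d$ to nearly $2\sqrt{d-1}$, and that the error drops with it.
We ask: \emph{what is $\lambda$ after $m$ swaps, and does the error have to wait for it?}

The standard way to study the chain is to wait until it mixes and then apply Friedman's theorem \cite{Fri,Bor}.
That theorem says that a uniform $d$-regular graph is \emph{almost Ramanujan}, meaning $\lambda\le 2\sqrt{d-1}+o(1)$.
The mixing time is polynomial \cite{CDG}, and it is $O_d(n\log n)$ for the bipartite version of the chain \cite{TY}. See \cite{Rob,OAI} for recent work on general degree sequences.
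However, the chain cannot mix before roughly $\frac d4 n\log n$ steps, and we show that the whole descent of $\lambda$ is over long before then.
No mixing bound, even a sharp one, can describe it.

The closest earlier result is due to Allen-Zhu, Bhaskara, Lattanzi, Mirrokni and Orecchia \cite[Theorem 5.2]{ABLMO}.
For a variant of the chain, they show that $\lceil nd/8\rceil$ steps give a Laplacian gap of at least $d/8-6\log(n/\delta)$ with probability $1-\delta$.
This needs $d$ to be of order at least $\log n$, and it does not approach the Ramanujan bound.
The second eigenvalue of a small-world graph with independent edges is estimated up to constants in \cite{CLR}.
The idea that small dense subgraphs (``tangles'') create outlying eigenvalues is Friedman's \cite{Fri}.
It underlies the staircase of large deviation exponents in \cite{CGTV} and the threshold at size $\sqrt d$ for a planted clique in \cite{AR}.
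Small gadgets are inserted into expanders to prescribe eigenvalues in \cite{AW}.

Our main contribution is to show that tangles are the only obstruction even when the chain is far from equilibrium, and to find which tangles are present at each time.
This gives the sharp time at which the chain becomes almost Ramanujan and the limiting curve of $\lambda$ from the ring lattice.
We then prove a completion bound in terms of the number of swaps, which takes effect while the spectral gap is still $o(1)$.
Notation is collected in App.~\ref{app:notation}.

\section{Theoretical results}

Throughout, $d\ge3$ is fixed and $n\to\infty$ with $nd$ even.
Graphs are simple unless stated otherwise.
``With high probability'' (w.h.p.) means with probability $1-o(1)$, uniformly in the starting graph.

\begin{definition}[Switch chain]
Let $G_0$ be a $d$-regular graph on $[n]$.
Given $G_j$, draw two oriented edges $(u,v)$ and $(u',v')$ independently and uniformly.
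If the four vertices are distinct and neither $u'v$ nor $uv'$ is an edge, obtain $G_{j+1}$ by replacing $uv,u'v'$ with $u'v,uv'$.
Otherwise the proposal is rejected and $G_{j+1}=G_j$.
\end{definition}

We count every proposal as a swap. Each is rejected with probability $O(1/n)$.

\subsection{Small subgraphs and the second eigenvalue}

For a finite connected graph $F$, let $\rho(F)$ be the spectral radius of its nonbacktracking matrix, with $\rho(F)=1$ for a tree.
For example, $\rho(K_j)=j-2$ for $j\ge3$. Put
\[
\psi(\rho)=
\begin{cases}
2\sqrt{d-1}, & \rho\le\sqrt{d-1},\\
\rho+(d-1)/\rho, & \rho>\sqrt{d-1}.
\end{cases}
\]
Our first result reduces $\lambda(G_m)$ to a question about small subgraphs (proof in App.~\ref{pf:local}).
Claim (1) is standard, see \cite{Fri}. Claim (2) is new.

\begin{theorem}\label{thm:local}
\begin{enumerate}
\item Fix a connected graph $F$. Every $d$-regular graph $G$ on $n$ vertices that contains $F$ has $\lambda(G)\ge\psi(\rho(F))-o(1)$.
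\item Let $m=\Theta(n\log n)$ and $\epsilon>0$. For any $G_0$, w.h.p.
\[
\lambda(G_m)\le\epsilon+\max\Big\{\psi(\rho(F)) \;\Big|\; F\subseteq G_m \text{ is connected with at most $\sqrt{\log n}$ edges}\Big\}.
\]
\end{enumerate}
\end{theorem}

Subgraphs with few edges survive longest, so we need the smallest ones that raise $\lambda$.
Define
\[
k_d=\min\big\{\,|E(F)| \;\big|\; F \text{ is connected and } \rho(F)>\sqrt{d-1}\,\big\},
\]
and call the minimizers \textbf{critical graphs}.
For even $d$, the \textbf{ring lattice} joins two points of $\mathbb Z/n\mathbb Z$ when their distance is at most $d/2$.
The same rule on $\mathbb Z$ defines the infinite lattice $L_d$.
Critical graphs have the following properties (proof in App.~\ref{pf:critical}).

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item $\frac12\big(d+1+3\sqrt{d-1}\big)<k_d\le\binom{\lfloor\sqrt{d-1}\rfloor+3}{2}$.
\item A connected graph $F$ with minimum degree at least $2$ and $\rho(F)>\sqrt{d-1}$ either is critical or has more than $k_d$ edges that lie on cycles. In a critical graph, every edge lies in a triangle.
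\item Some critical graph has maximum degree at most $d$. For even $d\ge6$, some critical graph is a subgraph of $L_d$.
\end{enumerate}
\end{lemma}

\subsection{The Ramanujan threshold}

Let $\nu(G_0)$ be the number of critical subgraphs of $G_0$ divided by $n$. It is bounded by a constant depending on $d$.
Let $\epsilon_d>0$ be the least value of $\psi(\rho(F))-2\sqrt{d-1}$ over critical graphs $F$.
The following is our main result (proof in App.~\ref{pf:threshold}).

\begin{theorem}\label{thm:threshold}
Fix $x\in\mathbb R$ and $0<\epsilon<\epsilon_d$, and let
\[
m_x=\Big\lfloor\frac{nd}{4k_d}(\log n+x)\Big\rfloor .
\]
Uniformly over all $d$-regular starting graphs $G_0$, at time $m=m_x$,
\begin{equation}\label{eq:gumbel}
\PP\big(\lambda(G_m)\le2\sqrt{d-1}+\epsilon\big)=\exp\big(-\nu(G_0)\,e^{-x}\big)+o(1).
\end{equation}
Moreover, \eqref{eq:gumbel} holds with ``$\ge$'' for every $m\ge m_x$ and with ``$\le$'' for every $m\le m_x$.
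\end{theorem}

By Lemma~\ref{lem:critical}(3), $\nu(G_0)$ is bounded away from zero for the ring lattice of any even degree $d\ge6$.
For general $d$, extend a critical graph to a fixed $d$-regular graph and let $G_0$ contain $\Omega(n)$ disjoint copies of it.
So the worst-case threshold is exactly $\frac{d}{4k_d}n\log n$.
By Lemma~\ref{lem:critical}(1),
\[
\frac{d}{4k_d}<\frac12\quad\text{for all } d,
\qquad
\lim_{d\to\infty}\frac{d}{4k_d}=\frac12 .
\]
Thus \emph{$\frac12n\log n$ swaps make any regular graph of any fixed degree $d\ge 3$ almost Ramanujan w.h.p., and no smaller constant does}.

For comparison, fix $0<\delta<1$. At time $(1-\delta)\frac d4n\log n$, order $n^\delta$ edges of $G_0$ survive w.h.p., by \eqref{eq:survive} and Chebyshev's inequality.
A uniform regular graph shares only $O(1)$ edges with $G_0$ in expectation.
The mixing time therefore exceeds our threshold by a factor of at least $k_d-o(1)>d/2$.

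\subsection{The staircase from the ring lattice}

Before the threshold, $G_m$ contains many fragments of the lattice, and swaps attach these to one another.
The next definition counts the original edges needed to assemble a given graph.

\begin{definition}[Cost]\label{def:cost}
A \emph{move} on a finite graph either deletes an edge or replaces two disjoint edges by two disjoint non-edges on the same four vertices.
It is \emph{splitting} if it increases the number of connected components.
The \emph{cost} $c(F;G)$ is the least number of edges in a graph that embeds in $G$ and is obtained from $F$ by zero or more splitting moves.
If there is no such graph, the cost is $\infty$.
\end{definition}

For even $d$, let $\rho_k$ be the supremum of $\rho(F)$ over finite connected graphs $F$ with maximum degree at most $d$ and $c(F;L_d)\le k$.

\begin{theorem}\label{thm:stair}
Let $d\ge4$ be even and let $G_0$ be the ring lattice.
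\begin{enumerate}
\item If $m=o(n\log n)$, then $\lambda(G_m)\to d$ in probability.
\item If $m=(\theta+o(1))\,n\log n$, where $\theta>0$ and $d/(4\theta)$ is not an integer, then in probability
\[
\lambda(G_m)\to\Lambda_d(\theta):=\psi\big(\rho_{\lfloor d/(4\theta)\rfloor}\big)<d .
\]
\item If $k=\binom j2$ with $4\le j\le d/2+1$, then $\rho_k=j-2$. For every $\theta>0$,
\[
\lim_{d\to\infty}\frac{\Lambda_d(\theta)}{\sqrt d}=
\begin{cases}
\sqrt{2\theta}+1/\sqrt{2\theta}, & \theta<1/2,\\
2, & \theta\ge1/2 .
\end{cases}
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:stair} is proved in App.~\ref{pf:stair}.
The limit is a step function of $m/(n\log n)$, and it can jump only at the points $d/(4k)$.

\section{Tensor completion before the gap opens}

Let $T$ be a real $n\times\cdots\times n$ tensor of order $t\ge2$.
Its atomic norm $\|T\|_\pm$ is the least value of $\sum_i|\alpha_i|$ over decompositions $T=\sum_i\alpha_iS_i$ into rank-1 sign tensors.
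As in \cite{HLRZ}, reveal the entries indexed by the walks of length $t-1$ in $G$, and let $\hat T$ have least atomic norm among the tensors that agree with these entries.
The guarantee proved in \cite{HLRZ} is
\begin{equation}\label{eq:old}
\frac1{n^t}\|\hat T-T\|_F^2\le2^t(2t-3)\frac{\lambda(G)}{d}\,\|T\|_\pm^2 .
\end{equation}
By Theorem~\ref{thm:stair}(1), for $o(n\log n)$ swaps of the ring lattice, \eqref{eq:old} is asymptotically no better than the trivial bound $4\|T\|_\pm^2$.
The error itself falls much sooner (proof in App.~\ref{pf:completion}).

\begin{theorem}\label{thm:completion}
For any $G_0$ and any $m=m(n)\ge1$, the following holds w.h.p.
For every order $t\ge 2$ and every tensor $T$ revealed on the walks of $G_m$,
\[
\frac1{n^t}\|\hat T-T\|_F^2\le300\,(t-1)\max\Big\{\sqrt{\frac nm},\frac1{\sqrt d}\Big\}\,\|T\|_\pm^2 .
\]
\end{theorem}

At $m=nd$ this is the rate $d^{-1/2}$ that \eqref{eq:old} assigns to a Ramanujan graph, although from the ring lattice $\lambda(G_m)/d\to1$ at that time.
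The two time scales differ because one surviving arc of the lattice keeps $\lambda$ large, while it meets a vanishing fraction of the entries.

\section{Explicit values}\label{sec:values}

The table lists some thresholds, including those for the degrees $7$, $15$ and $23$ used in \cite{HLRZ}.
The values are exact and are verified in App.~\ref{pf:critical}.
We write $K_j^-$ for $K_j$ with one edge removed, and $K_j^+$ for $K_j$ with a new vertex joined to two old ones.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccccccc}
$d$ & 3 & 4 & 5 & 6 & 7 & 10 & 15 & 23\\ \hline
$k_d$ & 5 & 6 & 8 & 8 & 9 & 12 & 15 & 20\\
a critical graph & $K_4^-$ & $K_4$ & $K_4^+$ & $K_4^+$ & $K_5^-$ & $K_5^+$ & $K_6$ & $K_7^-$\\
$d/(4k_d)$ & $\frac3{20}$ & $\frac16$ & $\frac5{32}$ & $\frac3{16}$ & $\frac7{36}$ & $\frac5{24}$ & $\frac14$ & $\frac{23}{80}$
\end{tabular}
\end{center}

For $d=7,15,23$, the listed graph lies in $L_{d-1}$.
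Hence every $d$-regular graph that contains the ring lattice of degree $d-1$ has exactly the listed threshold.
For $d=15$ the threshold is $\frac14n\log n$ swaps, while mixing takes at least $(\frac{15}4-o(1))\,n\log n$.

\section{Conclusion}

We found when the switch chain becomes almost Ramanujan and how its second eigenvalue descends from the ring lattice.
The descent takes order $n\log n$ swaps and is governed by the last small dense subgraphs.
The completion guarantee arrives after order $n$ swaps.
For large $n$, this family of sampling patterns therefore contains graphs with almost no spectral gap that still have an expander-quality error bound.

These results have limitations.
They concern fixed $d$ and large $n$, so they are not numerical predictions for the experiments in \cite{HLRZ}, where $n=100$.
We do not have a closed form for every level $\rho_k$, and we do not claim that the rate in Theorem~\ref{thm:completion} is optimal.
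Finally, a uniform regular graph is exactly Ramanujan with probability about $69\%$ \cite{HMY}.
We leave open when the chain acquires this finer property.

\appendix
\section{Appendix}

\subsection{Notation and definitions}\label{app:notation}

We put
\[
N=nd,\qquad p=e^{-4m/N},\qquad s=\lfloor\sqrt{\log n}\rfloor .
\]
Implied constants may depend on $d$ and on other fixed parameters, but not on $G_0$.
Subgraphs need not be induced. An \textbf{embedding} is an injective map on vertices that sends edges to edges.
For a graph $F$, we write $A_F$ for its adjacency matrix, $v(F)$ for its number of vertices, $|F|$ for its number of edges, and $b(F)$ for the number of edges that lie on cycles.
For connected $F$, let $\beta(F)=|F|-v(F)+1$, so that $\beta(F)\le b(F)$.
For a regular graph, $\lambda(G)$ is the norm of $A_G$ on the orthogonal complement of the all-ones vector.

The \textbf{nonbacktracking matrix} acts on functions of oriented edges by $(Bg)(u,v)=\sum_{w\sim v,\,w\ne u}g(v,w)$.
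We also use the standard description of $\rho(F)$ as the exponential growth rate of the number of reduced closed walks of length at most $\ell$ at a base vertex.
These walks represent the elements of the fundamental group.
In particular, pendant trees do not affect $\rho$, and $\rho(F)=1$ if $\beta(F)\le1$.

We rely on three published results.
\begin{itemize}
\item \emph{Cogrowth formula} \cite{Gri,Nor}. Let $F$ be finite and connected with maximum degree at most $d$. Let $\bar F$ be the $d$-regular graph obtained by attaching infinite trees to $F$. Then $\|A_{\bar F}\|=\psi(\rho(F))$.
\item \emph{Friedman's theorem}, as proved for the configuration model in \cite{Bor}. The multigraph $G^*$ given by a uniform matching of $N$ half-edges, $d$ at each vertex, has $\lambda(G^*)\le2\sqrt{d-1}+o(1)$ w.h.p.
\item \emph{The Alon--Hoory--Linial bound} \cite{AHL}. If $F$ is connected and all its degrees $d_v$ are at least $2$, then $\rho(F)\ge\prod_v(d_v-1)^{d_v/(2|F|)}$.
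\end{itemize}

We next record three facts about a step of the chain, each valid conditionally on the past.
Every endpoint of a uniform oriented edge is a uniform vertex.
A rejection requires $u'$ to be equal or adjacent to $v$, or $v'$ to be equal or adjacent to $u$. Hence:
\begin{itemize}
\item[(S1)] The rejection probability is at most $2(d+1)/n$, even given one of the two oriented edges.
\item[(S2)] A given pair of vertices becomes a new edge with probability at most $4/n^2$.
\item[(S3)] A given set of $k$ edges survives the step with probability $1-4k/N+O(k^2/n^2)$.
\end{itemize}
For (S3), each draw hits the set with probability $2k/N$, both do with probability $(2k/N)^2$, and (S1) controls rejections.
It follows that for fixed $k$ and $m=O(n\log n)$,
\begin{equation}\label{eq:survive}
\PP(\text{$k$ given edges of $G_0$ survive all $m$ steps})=(1+o(1))\,p^k .
\end{equation}

Finally, we use the familiar description of swaps by transpositions, as in \cite{OT}.
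Encode $G_j$ by a matching $M_j$ of the $N$ half-edges, viewed as an involution.
Step $j$ draws independent uniform half-edges $h,h'$ and proposes $\tau_jM_{j-1}\tau_j$, where $\tau_j=(h\;h')$ is the identity if $h=h'$.
The \textbf{free chain} accepts every proposal:
\[
\tilde M_j=\sigma_jM_0\sigma_j^{-1},\qquad\sigma_j=\tau_j\cdots\tau_1 .
\]
The law of $\sigma_j$ is invariant under conjugation.
The number of half-edges at which $M_j$ and $\tilde M_j$ differ is unchanged by an accepted step, and a rejected step raises it by at most $4$. By (S1),
\begin{equation}\label{eq:free}
\E\,\#\{h \mid M_mh\ne\tilde M_mh\}\le8(d+1)m/n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:critical} and the explicit values}\label{pf:critical}

We first show that if $F$ is connected with minimum degree at least $2$ and $\rho=\rho(F)>1$, then
\begin{equation}\label{eq:extremal}
(\rho+1)(\rho+2)\le2|F|,\qquad\rho(\rho+1)\le2\beta(F).
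\end{equation}
Let $g\ge0$ be a Perron vector of the nonbacktracking matrix, and let $f(u)=\sum_{v\sim u}g(u,v)$.
Then $\rho g(u,v)=f(v)-g(v,u)$.
Combining this with the equation for $(v,u)$ gives $(\rho^2-1)g(u,v)=\rho f(v)-f(u)$.
Summing over $v\sim u$,
\begin{equation}\label{eq:ihara}
(\rho^2-1)f=\rho A_Ff-Df,
\end{equation}
where $D$ is the degree matrix.
Since $D-A_F$ is positive semidefinite, $(\rho^2-1)\|f\|^2\le(\rho-1)\langle f,A_Ff\rangle$. So $\mu:=\|A_F\|\ge\rho+1$.

It remains to apply the adjacency bounds of \cite{Sta,HSF}, which we recall with their proof.
Pairing the Perron vector of $A_F$ with $(A_F^2\pm A_F)\mathbf 1$ gives $\mu^2\pm\mu\le\max_v\sum_{u\sim v}(d_u\pm1)$.
With the plus sign, the sum is at most $2|F|$.
With the minus sign, it equals $2+(d_v-2)+\sum_{u\sim v}(d_u-2)$, which is at most $2+\sum_u(d_u-2)=2\beta(F)$.
This proves \eqref{eq:extremal}.

\emph{Claim (1).}
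A critical graph has no leaf, so the lower bound follows from \eqref{eq:extremal}.
For the upper bound, take $K_{q+3}$ with $q=\lfloor\sqrt{d-1}\rfloor$.

\emph{Claim (2).}
We use two operations. The first contracts an edge that lies in no triangle.
The second takes a cut vertex $v$ with neighbors $u,w$ in different components of $F-v$, and identifies the edge $vu$ with the edge $vw$.
Each produces a simple graph with one edge fewer.
Each is a homotopy equivalence that does not lengthen any walk, so neither decreases $\rho$.
Hence in a critical graph every edge lies in a triangle and there is no cut vertex.

Now let $F$ be as in the claim.
Contracting its bridges gives a graph $F'$ with $b(F)$ edges and $\rho(F')\ge\rho(F)$. So $b(F)\ge k_d$, and if equality holds then $F'$ is critical.
Any bridge of $F$ has a cycle on each side, so it becomes a cut vertex of $F'$.
In the case of equality there is therefore no bridge, and $F=F'$ is critical.

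\emph{The table.}
By \eqref{eq:extremal}, a critical graph with $v$ vertices satisfies
\begin{equation}\label{eq:beta}
\tfrac12\big(d-1+\sqrt{d-1}\big)<\beta\le\tbinom{v-1}2,\qquad k_d=\beta+v-1 .
\end{equation}
This shows that $k_d$ is at least the listed value, except that for $d=15$ it allows $K_6^-$.
For that graph $f$ is constant on each degree class, by symmetry, and \eqref{eq:ihara} gives $\rho^3-2\rho^2-3\rho-12=0$.
So $\rho(K_6^-)<3.7<\sqrt{14}$, which excludes it.
In the other direction, $\rho(K_4)=2$ and $\rho(K_6)=4$, and the Alon--Hoory--Linial bound gives
\[
\rho(K_4^-)>1.51,\quad\rho(K_4^+)>2.24,\quad\rho(K_5^-)>2.62,\quad\rho(K_5^+)>3.08,\quad\rho(K_7^-)>4.72 .
\]
Each of these exceeds the corresponding value of $\sqrt{d-1}$.

\emph{Claim (3).}
By \eqref{eq:beta} and Claim (1), a critical graph has $v\le\binom{q+3}2-\binom{q+1}2=2q+3$ vertices.
So its maximum degree is at most $2q+2\le d$, unless $d\in\{3,5\}$. The table covers these two cases.

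For even $d\ge6$, some critical graph has at most $d/2+2$ vertices.
For $d\ge14$ this follows from $2q+3\le d/2+2$, and for $d=6,10$ from the table.
For $d=8,12$ it follows from \eqref{eq:beta} with $k_8\le10$ and $k_{12}\le15$.
In every case $k_d<\binom{d/2+2}2$, so this graph is contained in $K_{d/2+2}^-$, which is a subgraph of $L_d$. \qed

\subsection{Counting small subgraphs}\label{pf:count}

We begin with some properties of the moves in Definition~\ref{def:cost}.
After a swap, every vertex of the affected components is connected to one of the two new edges.
So a move creates at most one extra component, and a splitting move acts inside a single component.

In a splitting swap, the two removed edges are the only edges between the two resulting components, and each component receives one new edge.
A cycle uses both removed edges or neither. In the first case it becomes two cycles, one through each new edge.
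So splitting swaps do not decrease $b$, and neither does deleting a bridge. Therefore
\begin{equation}\label{eq:cb}
c(F;G_0)\ge b(F)\ge\beta(F).
\end{equation}

\begin{lemma}\label{lem:count}
Let $m=O(n\log n)$, and let $F$ be connected with $|F|\le s$ and $\beta(F)\ge2$.
Uniformly in $F$ and $G_0$, the expected number of embeddings of $F$ in $G_m$ is at most
\[
n^{o(1)}\big(np^{c(F;G_0)}+p+1/n\big),
\]
where $p^\infty=0$.
If $F$ has no splitting move, the expected number of these embeddings that were not embeddings at every time $0,\dots,m$ is at most $n^{o(1)}(p+1/n)$.
\end{lemma}

There are $e^{O(s\log s)}=n^{o(1)}$ such graphs $F$, so these bounds can be summed over $F$.

\begin{proof}
Let $\phi$ embed $F$ in $G_m$.
We follow $\phi$ backwards in time and maintain a graph on the vertex set of $F$ that $\phi$ embeds.
Suppose $\phi$ embeds the current graph in $G_j$.
If step $j$ created none of its edges, keep the graph.
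If the step created one, delete that edge.
If the step created two, undo the swap. This is a move, because the removed edges are absent from $G_j$.
In every case $\phi$ embeds the resulting graph in $G_{j-1}$.

We obtain a \emph{history}, consisting of $\ell$ times and a sequence of moves $F=F_0,F_1,\dots,F_\ell$ such that $\phi$ embeds $F_\ell$ in $G_0$.

Fix $\phi$ and a history.
At each of the $\ell$ times, a prescribed pair becomes an edge.
At every other time, a prescribed set of between $|F_\ell|$ and $s$ edges survives.
By (S2) and (S3), for large $n$ this has probability at most
\[
(4/n^2)^\ell\exp\big(-4|F_\ell|(m-\ell)/N+O(s^2m/n^2)\big)\le2\,(8/n^2)^\ell p^{|F_\ell|}.
\]
There are at most $m^\ell$ choices of times and $s^{2\ell}$ choices of moves.
If $F_\ell$ has $\omega$ components, it has at most $n^\omega d^s$ embeddings in $G_0$.

Put $\delta=\ell+1-\omega$. Then $\delta\ge0$ and $\ell\le s+\delta$.
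Let $Q=\max\{2,8s^2m/n\}=O(\log^2n)$.
The histories with a given $\delta$ contribute at most
\[
4(dQ)^s\,n\,(Q/n)^\delta\,\max p^{|F_\ell|},
\]
where the maximum is over those histories. Note that $(dQ)^s=n^{o(1)}$.

If $\delta=0$, every move is splitting, so $|F_\ell|\ge c(F;G_0)$.
If $F_\ell$ has no edges, then $\ell\ge|F|$ and $\omega=v(F)$, so $\delta\ge\beta(F)\ge2$.
Hence $|F_\ell|\ge1$ when $\delta=1$.
The terms with $\delta\ge2$ sum to $n^{-1+o(1)}$.
This proves the first bound.
If $F$ has no splitting move, then $\delta=0$ forces $\ell=0$, which means that $\phi$ was an embedding at every time.
This proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{pf:local}

For Claim (1), the embedding of $F$ extends along the attached trees to a covering map from $\bar F$ onto a component of $G$.
Distinct closed walks at a vertex $o$ of $F$ have distinct images, so
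\[
A_{\bar F}^{2\ell}(o,o)\le A_G^{2\ell}(o,o)\le\lambda(G)^{2\ell}+d^{2\ell}/n .
\]
Let $n\to\infty$, take $2\ell$-th roots, and let $\ell\to\infty$.
The left side tends to $\|A_{\bar F}\|=\psi(\rho(F))$.

For Claim (2), we first show that $G_m$ is a uniform random multigraph with scattered defects.

\begin{lemma}\label{lem:couple}
Let $m=\Theta(n\log n)$.
One can couple $G_m$ with the configuration model $G^*$ and a set $W\subseteq[n]$ so that their adjacency matrices agree on all rows outside $W$, and the following holds for every fixed $R$.
If $U$ is the set of vertices within distance $R$ of $W$ in $G_m$, then w.h.p.\ $|U|=o(n)$ and every component of $G_m[U]$ has $O(\log^2n)$ vertices.
\end{lemma}

\begin{proof}
\emph{Step 1: $\sigma_m$ has few cycles.}
We use the observation that random transpositions rarely split off short cycles, as in \cite{Sch}.
Let $Z_j$ count the cycles of $\sigma_j$ of length at most $\sqrt N$.
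Multiplication by $(h\;h')$ merges two cycles or splits one.
A merge never increases $Z_j$, and it decreases $Z_j$ if $h$ lies in a short cycle.
Such a merge has probability at least $(Z_j/N)(1-N^{-1/2})$.
A split increases $Z_j$ by at most $2$, and only if $h'=\sigma_j^ih$ with $1\le|i|\le\sqrt N$. Thus
\[
\E Z_{j+1}\le\Big(1-\frac1{2N}\Big)\E Z_j+\frac4{\sqrt N},
\qquad\text{so}\qquad
\E Z_m\le Ne^{-m/(2N)}+8\sqrt N .
\]
There are at most $\sqrt N$ longer cycles.
So for some constant $\eta>0$, w.h.p.\ $\sigma:=\sigma_m$ has at most $n^{1-\eta}$ cycles.

\emph{Step 2: the coupling.}
Let $\alpha$ be the permutation of $[N]$ that has the cycle type of $\sigma$ and whose cycles are consecutive intervals of nonincreasing length.
Thus $\alpha(i)=i+1$ except at the right endpoints of the intervals.
Choose $\pi$ uniformly subject to $\sigma=\pi\alpha\pi^{-1}$.
By conjugation invariance, $\pi$ is uniform and independent of $\alpha$.

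Define $\alpha^*$ in the same way from an independent uniform permutation.
Then $\sigma^*=\pi\alpha^*\pi^{-1}$ is uniform, so $M^*=\sigma^*M_0(\sigma^*)^{-1}$ is a uniform matching. It defines $G^*$.
Let $S$ and $S^*$ be the images under $\pi$ of the right endpoints of $\alpha$ and $\alpha^*$.
Then $\sigma=\sigma^*$ outside $S\cup S^*$, and $\E|S^*|=O(\log n)$.

Let $\tilde G$ be the multigraph of $\tilde M_m$. Its edges are the pairs $\{\sigma h,\sigma M_0h\}$.
Let $W_1$ consist of the end vertices of these edges for $h\in S$.
Let $W_2$ consist of the end vertices for $h\in S^*$, together with every vertex that has a half-edge at which $M_m\ne\tilde M_m$.
The three matchings $M_m,\tilde M_m,M^*$ agree at every half-edge of a vertex outside $W:=W_1\cup W_2$.
By Step 1, \eqref{eq:free} and Markov's inequality, w.h.p.\ $|W_1|\le2n^{1-\eta}$ and $|W_2|\le\log^2n$.

\emph{Step 3: $W_1$ is scattered.}
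Let $\Gamma$ be the graph on half-edges that joins $h$ to $\sigma^{\pm1}h$, to $M_0h$, and to the other half-edges at its vertex.
Put $K=\lceil1/\eta\rceil$.
We claim that for each fixed $r$, w.h.p.\ every ball of radius $r$ in $\Gamma$ contains at most $K$ points of $S$.

Condition on an $\alpha$ with at most $n^{1-\eta}$ cycles, and call $\pi^{-1}(h)$ the position of $h$.
Explore a given ball breadth first, revealing the position of each half-edge when it is discovered.
Only $O(1)$ half-edges are discovered.
A half-edge discovered through $\sigma^{\pm1}$ has a position next to that of its parent on the same cycle of $\alpha$.
Call the other discovered half-edges, including the center, fresh.
Given the exploration so far, the position of a fresh half-edge is uniform among the unused positions.
So it lies within cyclic distance $r$ of a right endpoint with conditional probability $O(n^{-\eta})$.

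Every revealed position is within cyclic distance $r$ of a fresh one, and each cycle has exactly one right endpoint.
Hence $K+1$ points of $S$ in the ball require $K+1$ such fresh positions.
This has probability $O(n^{-\eta(K+1)})=o(1/n)$, and a union bound over centers proves the claim.

The two halves of an edge of $\tilde G$ are at distance at most $3$ in $\Gamma$.
Each point of $S$ contributes at most two vertices to $W_1$, through half-edges within distance $2$ of it.
So for every fixed radius, w.h.p.\ each ball of that radius in $\tilde G$ contains at most $2K$ vertices of $W_1$.
The bound $2K$ does not depend on the radius.

\emph{Step 4: components.}
Let $U_i$ be the $R$-neighborhood of $W_i$ in $\tilde G$.
The distance to $W$ is the same in $G_m$ and $\tilde G$, so $U=U_1\cup U_2$.
Hence $|U|=o(n)$, and $|U_2|=O(\log^2n)$.

The vertices of $W_1$ in one component of $\tilde G[U_1]$ are linked by paths of length at most $2R+1$.
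If there were more than $2K$ of them, then $2K+1$ would lie in a ball of radius $2K(2R+1)$, which contradicts Step 3.
So the components of $\tilde G[U_1]$ have size $O(1)$, and so do those of its subgraph $G_m[U\setminus U_2]$.
Restoring the vertices of $U_2$ joins at most $d|U_2|$ of these components, which gives the size bound.
\end{proof}

We now prove Claim (2). Let $\Lambda\ge2\sqrt{d-1}$ denote the maximum in the statement.

\emph{Near the defects.}
Since $p=n^{-\Omega(1)}$, Lemma~\ref{lem:count} and \eqref{eq:cb} give a constant $K'$ such that w.h.p.\ every connected $F\subseteq G_m$ with $|F|\le s$ has $\beta(F)\le K'$.
Put $\ell=\lfloor(\log n)^{1/3}\rfloor$, and take a breadth-first spanning tree of the induced ball of radius $\ell$ around a vertex $v$.
Any $j$ edges outside this tree, together with the tree paths from their ends to $v$, form a connected graph with $\beta=j$ and at most $j(2\ell+1)$ edges.
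Since $(K'+1)(2\ell+1)\le s$ for large $n$, at most $K'$ edges lie outside the tree.

The ball is therefore a connected graph $F$ with $|F|\le s$ together with pendant trees, so it is a subgraph of $\bar F$.
By the cogrowth formula, $A_{G_m}^{2\ell}(v,v)\le\Lambda^{2\ell}$ for every $v$.
For each component $C$ of $G_m[U]$ this gives
$\|A_C\|^{2\ell}\le\operatorname{tr}A_C^{2\ell}\le O(\log^2n)\,\Lambda^{2\ell}$. Hence
\begin{equation}\label{eq:near}
\|A_{G_m[U]}\|\le\Lambda+o(1).
\end{equation}

\emph{Gluing.}
We use the IMS localization formula from the theory of Schr\"odinger operators \cite{Sim}.
Write $A=A_{G_m}$ and $\varphi(v)=\frac\pi2\min\{1,\operatorname{dist}(v,W)/R\}$.
For a unit vector $f\perp\mathbf 1$, set $f_0=f\sin\varphi$ and $f_1=f\cos\varphi$ entrywise.
Then $\|f_0\|^2+\|f_1\|^2=1$, and
\[
\big|\langle f,Af\rangle-\langle f_0,Af_0\rangle-\langle f_1,Af_1\rangle\big|
=\Big|\sum_{u,v}A_{uv}f(u)f(v)\big(1-\cos(\varphi(u)-\varphi(v))\big)\Big|\le\frac{2d}{R^2}.
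\]
The vector $f_1$ is supported on $U$, so \eqref{eq:near} applies to it.
The vector $f_0$ vanishes on $W$, and $|\langle f_0,\mathbf 1\rangle|=|\langle f,\mathbf 1-\sin\varphi\rangle|\le\sqrt{|U|}$. Therefore
\[
|\langle f_0,Af_0\rangle|=|\langle f_0,A_{G^*}f_0\rangle|\le\lambda(G^*)\|f_0\|^2+d|U|/n .
\]
With Friedman's theorem we obtain $\lambda(G_m)\le\Lambda+2d/R^2+o(1)$ w.h.p.
Choosing $R$ large finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}

Let $m=m_x$, $k=k_d$ and $\nu=\nu(G_0)$. Then $np^k\to e^{-x}$ and $p=O(n^{-1/k})$.
Let $Y$ count the critical subgraphs of $G_0$ whose edges survive all $m$ steps.

We compute the $j$-th factorial moment of $Y$ from \eqref{eq:survive}.
There are $(\nu n)^j+O(n^{j-1})$ ordered $j$-tuples of pairwise edge-disjoint critical subgraphs. They contribute $(\nu e^{-x})^j+o(1)$.
Any other tuple of distinct critical subgraphs forms $i<j$ clusters under the relation of sharing an edge.
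There are $O(n^i)$ such tuples, and each has at least $ik+1$ edges in its union.
They contribute $O(n^ip^{ik+1})=o(1)$.
So along any sequence with $\nu\to\nu_0$, the variable $Y$ converges in law to a Poisson variable with mean $\nu_0e^{-x}$.
Since $\nu$ is bounded, uniformly in $G_0$,
\[
\PP(Y=0)=\exp(-\nu e^{-x})+o(1).
\]

If $Y\ge1$, Theorem~\ref{thm:local}(1) gives $\lambda(G_j)\ge2\sqrt{d-1}+\epsilon_d-o(1)$ for all $j\le m_x$.
This proves ``$\le$'' in \eqref{eq:gumbel} for all times up to $m_x$.

Conversely, suppose $G_m$ contains a connected graph $F$ with $|F|\le s$ and $\rho(F)>\sqrt{d-1}$.
By removing leaves we may assume that $F$ has minimum degree at least $2$.
Lemma~\ref{lem:critical}(2) leaves two cases.

If $b(F)\ge k+1$, then by Lemma~\ref{lem:count} and \eqref{eq:cb} the expected total number of such subgraphs is at most $n^{o(1)}(np^{k+1}+p+1/n)=o(1)$.

Otherwise $F$ is critical, and each of its edges lies in a triangle.
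Removing one edge, or two disjoint edges, then leaves $F$ connected, so $F$ has no splitting move.
By the second part of Lemma~\ref{lem:count}, w.h.p.\ every critical subgraph of $G_m$ is counted by $Y$.

Thus, outside an event of probability $o(1)$, $Y=0$ implies that the maximum in Theorem~\ref{thm:local}(2) equals $2\sqrt{d-1}$.
This proves \eqref{eq:gumbel} at $m=m_x$.

For $m_x\le m\le nd\log n$, the same argument applies with a smaller $p$, and every critical subgraph that survives to time $m$ also survives to time $m_x$.
This proves ``$\ge$'' in that range.
Since $x$ is arbitrary and $\nu$ is bounded, the probability at time $\lfloor nd\log n\rfloor$ is $1-o(1)$, uniformly in $G_0$.
By the Markov property, the same holds at every later time. \qed

\subsection{Proof of Theorem~\ref{thm:stair}}\label{pf:stair}

The ring lattice contains $\Omega(n)$ disjoint copies of any fixed finite $F\subseteq L_d$.
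Apply \eqref{eq:survive} to single copies and to pairs of copies, and use Chebyshev's inequality. This gives
\begin{equation}\label{eq:cheb}
np^{|F|}\to\infty\quad\Longrightarrow\quad\text{w.h.p.\ $\Omega(np^{|F|})$ copies of $F$ survive.}
\end{equation}

\emph{Claim (1).}
Here $p=n^{-o(1)}$.
By \eqref{eq:cheb}, w.h.p.\ some copy of the subgraph $F$ induced on $j$ consecutive vertices survives, for any fixed $j$.
The norm $\|A_{\bar F}\|$ is at least the average degree of $F$, which tends to $d$ as $j\to\infty$.
Now apply Theorem~\ref{thm:local}(1).

\emph{Claim (2), upper bound.}
Put $\kappa=d/(4\theta)$ and $k=\lfloor\kappa\rfloor$, so that $p=n^{-1/\kappa+o(1)}$ and $k<\kappa<k+1$.
For large $n$, every subgraph of the ring lattice with at most $s+1$ vertices embeds in $L_d$.
So $c(F;G_0)\ge c(F;L_d)$ for connected $F$ with $|F|\le s$.
Since $np^{k+1}=n^{-\Omega(1)}$, Lemma~\ref{lem:count} shows that w.h.p.\ every such $F\subseteq G_m$ has $\beta(F)\le1$ or $c(F;L_d)\le k$.
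In both cases $\rho(F)\le\rho_k$, and Theorem~\ref{thm:local}(2) gives the upper bound.

\emph{Claim (2), lower bound.}
Write $c(F)=c(F;L_d)$. By Theorem~\ref{thm:local}(1), it is enough to prove the following statement.

\begin{quote}
Let $F$ be connected with maximum degree at most $d$ and $c(F)<\kappa$.
For every $\epsilon>0$ and every $m=(\theta+o(1))n\log n$, w.h.p.\ $F$ has at least $n^{1-c(F)/\kappa-\epsilon}$ embeddings in $G_m$.
\end{quote}

We use induction on $v(F)$, and we may assume that the exponent is positive.
If $c(F)$ is attained with no moves, the statement follows from \eqref{eq:cheb}.
Otherwise the first move splits $F$ into connected graphs $F_1,F_2$.
Later splitting moves act within components, so $c(F_1)+c(F_2)\le c(F)$.

Let $J=\lfloor n/\log n\rfloor$.
By induction, w.h.p.\ we can select $x_i=\lceil n^{1-c(F_i)/\kappa-\epsilon/3}\rceil$ embeddings of $F_i$ in $G_{m-J}$, for $i=1,2$. Both $x_i$ tend to infinity.
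Each selected embedding is destroyed during the last $J$ steps with probability $O(J/n)=o(1)$.
By Markov's inequality, w.h.p.\ at least half of each family stays intact throughout.

Consider a step before which at least half of each family is intact.
Degrees are bounded, so only $O(x_1)$ pairs of intact embeddings have images at distance less than $4$.
For each of the other $\Omega(x_1x_2)$ pairs, some proposal is accepted and creates an embedding of $F$:
\begin{itemize}
\item If the first move was a swap, reverse that swap.
\item If it deleted a bridge $u_1u_2$, then $u_i$ has degree less than $d$ in $F_i$. So the image of $u_i$ has an edge outside the image of $F_i$. Swap these two edges so as to join the images of $u_1$ and $u_2$.
\end{itemize}
A given proposal arises from only $O(1)$ pairs.
So the step creates an embedding of $F$ with conditional probability at least $\gamma x_1x_2/n^2$, for a constant $\gamma>0$.

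By comparison with a binomial variable, w.h.p.\ at least
\[
y=\big\lfloor\gamma Jx_1x_2/(2n^2)\big\rfloor\ge n^{1-c(F)/\kappa-2\epsilon/3-o(1)}
\]
of the last $J$ steps create an embedding.
Select one new embedding at each of the first $y$ such steps.
Each is destroyed by time $m$ with conditional probability $o(1)$, so w.h.p.\ at least $y/2$ of them survive.
Survivors created at different times are distinct. This completes the induction.

\emph{Claim (2), strict inequality.}
Since $d$ is even, a finite $d$-regular graph has no bridge, so every splitting move keeps it $d$-regular.
No finite subgraph of $L_d$ is $d$-regular.
So if $c(F)\le k$, then $\bar F$ is infinite, and $\beta(F)\le k$ by \eqref{eq:cb}.
A finite nonempty set $X$ of vertices of $\bar F$ spans at most $|X|+k$ edges.
Hence at least $\max\{1,|X|-2k\}\ge|X|/(2k+1)$ edges leave it.
Cheeger's inequality now bounds $\|A_{\bar F}\|$ away from $d$, uniformly in $F$.

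\emph{Claim (3).}
Suppose $c(F)\le k$ and $\rho(F)>1$.
Contracting the bridges of $F$ leaves at most $k$ edges by \eqref{eq:cb}, and does not decrease $\rho$.
So \eqref{eq:extremal} gives $(\rho(F)+1)(\rho(F)+2)\le2k$.
On the other hand, $L_d$ contains $K_j$ for $j\le d/2+1$. For these $j$ we get $\rho_k\ge j-2$ whenever $\binom j2\le k$.
The two bounds coincide when $k=\binom j2$.
For $k=\lfloor d/(4\theta)\rfloor$ and $d\to\infty$, they give $\rho_k=\sqrt{d/(2\theta)}+O(1)$, and the limit follows from the definition of $\psi$. \qed

\subsection{Proof of Theorem~\ref{thm:completion}}\label{pf:completion}

Let $\Delta=\hat T-T$. Since $T$ is feasible, $\|\Delta\|_\pm\le2\|T\|_\pm$.
No entry of a tensor exceeds its atomic norm in absolute value, so the bound is trivial for $m\le n$.
For $m>N$, restart the chain at time $m-N$.
We may therefore assume $n\le m\le N$.

\emph{Step 1: the new edges are evenly spread.}
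Let $q=\PP(\tilde M_mh\ne M_0h)$.
A step of the free chain breaks a given pair of half-edges with probability at least $3/N$, and restores it with probability at most $4/N^2$. So for large $n$,
\[
q\ge1-e^{-3m/N}-4m/N^2\ge m/(2N).
\]
The law of $\tilde M_m$ is invariant under conjugation by permutations that commute with $M_0$.
Hence $q$ does not depend on $h$, and $\PP(\tilde M_mh=h')=q/(N-2)$ for every $h'\notin\{h,M_0h\}$.

Let $f,g\in\{\pm1\}^n$ have means $\bar f,\bar g$, and view them as functions of half-edges. Put
\[
Y(f,g)=\sum_{h:\ \tilde M_mh\ne M_0h}f(h)\,g(\tilde M_mh),
\qquad\text{so that}\qquad
\E Y(f,g)=qN\bar f\bar g+O(1).
\]
Changing one of the independent variables $\tau_j$ changes $\sigma_m$ at no more than $4$ points.
This changes at most $4$ edges of $\tilde M_m$, so it changes $Y$ by at most $16$.
By McDiarmid's inequality, $\PP(|Y-\E Y|>16\sqrt{mn})\le2e^{-2n}$.
This is small enough for a union bound over the $4^n$ pairs $(f,g)$.

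Let $Q_{uv}$ be $1/(qd)$ times the number of half-edges $h$ at $u$ such that $M_mh=\tilde M_mh\ne M_0h$ and $M_mh$ lies at $v$.
The matrix $Q$ is supported on the edges of $G_m$.
By \eqref{eq:free}, w.h.p.\ the condition $M_mh=\tilde M_mh$ discards only $o(n)$ half-edges.
So w.h.p.
\[
\big|n^{-1}f^\top Qg-\bar f\bar g\big|\le\eta:=33\sqrt{n/m}
\]
for all sign vectors, and hence for all $f,g\in[-1,1]^n$.

Taking $g=\mathbf 1$ shows that the row sums $w_u$ of $Q$ satisfy $n^{-1}\sum_u|w_u-1|\le\eta$.
The matrix $P_{uv}=Q_{uv}/\max\{1,w_u\}$ is therefore nonnegative, has row sums at most $1$, and satisfies
\begin{equation}\label{eq:disc}
\big|n^{-1}f^\top Pg-\bar f\bar g\big|\le2\eta\qquad\text{for all } f,g\in[-1,1]^n .
\end{equation}

\emph{Step 2: from discrepancy to error.}
This is the argument of \cite{HSS,HZ,HLRZ}, with weights on the walks.
For $e=(i_1,\dots,i_t)$, put $w(e)=n^{-1}P_{i_1i_2}\cdots P_{i_{t-1}i_t}$. This weight vanishes on unobserved entries.

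Let $S$ be the outer product of sign vectors $f_1,\dots,f_t$.
Define $g_t=f_t$ and $g_j=f_j*(Pg_{j+1})$, where $*$ is the entrywise product.
Then $g_j\in[-1,1]^n$ and $\bar g_1=\sum_ew(e)S_e$.
By \eqref{eq:disc}, $|\bar g_j-\bar f_j\bar g_{j+1}|\le2\eta$. Telescoping gives
\[
\Big|\sum_ew(e)S_e-\frac1{n^t}\sum_eS_e\Big|\le2(t-1)\eta .
\]
By linearity, the same bound holds for any tensor after multiplying the right side by its atomic norm.

Apply this to $\Delta*\Delta$, which vanishes on the observed entries.
Entrywise products of rank-1 sign tensors are rank-1 sign tensors, so $\|\Delta*\Delta\|_\pm\le\|\Delta\|_\pm^2\le4\|T\|_\pm^2$, as in \cite[Theorem 2.1]{HLRZ}.
We conclude that
\[
\frac1{n^t}\|\hat T-T\|_F^2\le8(t-1)\eta\,\|T\|_\pm^2=264\,(t-1)\sqrt{n/m}\;\|T\|_\pm^2 ,
\]
which proves the theorem. \qed

\end{document}
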